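# Distributed Learning at the Rate of the Channel: A Smoothed Analysis of Compressed Gradient Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that compress gradient differences, beginning with DIANA, converge linearly on strongly convex problems, at a rate that degrades with the condition number. On nonconvex problems their guarantees are sublinear. We show that both limitations disappear when an arbitrary objective carries a small random linear term. We give a method in which each worker sends one vector in $\{-1,0,1\}^d$ per round and accuracy $\varepsilon$ is reached in $(1+\eta)\log_3(1/\varepsilon)+K_0$ rounds. Here $\eta>0$ is arbitrary, and $K_0$ is polynomial in the parameters and independent of $\varepsilon$. No protocol has a smaller leading constant. In the strongly convex case we need only Lipschitz gradients, and we allow any closed convex regularizer. In the nonconvex case we assume a Lipschitz Hessian, and the method converges with high probability to an exact strict local minimizer. In particular, smooth nonconvex local minimization has polynomial smoothed complexity, with logarithmic dependence on the accuracy.

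## 1 Introduction

When a model is trained on several machines, each of them repeatedly reports on its local gradient to a server. These reports often determine the running time. Suppose that a report holds one symbol from $\{-1,0,1\}$ per coordinate. A round then conveys one ternary digit about each coordinate of each local gradient, so one cannot expect to divide the error by more than three per round. We ask whether optimization can actually proceed at this speed.

**Learning the gradients.** Mishchenko, Gorbunov, Takáč and Richtárik [18] observed that a compressed method should learn the workers' gradients at the optimum and transmit differences from them. With $n$ workers, compression variance $\omega$ and condition number $\kappa$, their method DIANA needs $O((\omega+\kappa+\kappa\omega/n)\log(1/\varepsilon))$ rounds. The first term pays for learning the gradients, and the others pay for optimizing.

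**The worst case.** Acceleration reduces the optimization terms to $\sqrt\kappa+\omega\sqrt{\kappa/n}$, which is optimal for linear-spanning methods [16, 12]. They cannot be removed: even without compression, each digit costs about $\min\{d,\sqrt\kappa\}$ gradients in the worst case, up to a logarithm [19]. Bit complexity is studied in [23, 2, 10].

For nonconvex problems, MARINA [11] finds a point with gradient norm $\varepsilon$ in $O((1+\omega/\sqrt n)/\varepsilon^2)$ rounds. A Lipschitz Hessian does not restore linear convergence. In high dimension $\Omega(\varepsilon^{-3/2})$ queries are needed [6], and finding approximate second-order stationary points is PLS-complete [15].

**Beyond the worst case.** Compressed Newton-type methods have local rates nearly independent of $\kappa$, assuming strong convexity and Lipschitz Hessians [21, 1]. Generic linear perturbations are known to make critical points nondegenerate [8, 24], but this gives no running time polynomial in the dimension. Smoothed analysis [22] asks for such a running time. It has been carried out for structured problems such as linear programs [9], polynomial systems [5] and zero-sum games [3]. We carry it out for functions given only by a gradient oracle.

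**The problem.** An adversary chooses $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ and a proper closed convex regularizer $R$. Then a *tilt* $b\sim N(0,\sigma^2I)$ is drawn, where $0<\sigma\le1$. The task is

$$\min_x\ f(x)-\langle b,x\rangle+R(x),\qquad f:=\frac1n\sum_{i=1}^nf_i. \tag{1}$$

Worker $i$ can evaluate $\nabla f_i(x)-b$ exactly. The server knows $R$, and nobody is told $b$. The $f_i$ need not be similar to each other. As usual in smoothed analysis, the perturbed problem is the one to be solved.

We also consider *independent tilts*, where worker $i$ has its own $b_i\sim N(0,n\sigma^2I)$. Their mean $b$ is $N(0,\sigma^2I)$ and is independent of the differences $b_i-b$. Absorbing these differences into the $f_i$ leaves $f$ unchanged, so our upper bounds cover this model too.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $e_1,\dots,e_d$ for the standard basis. We put $F_c(x):=f(x)-\langle c,x\rangle$ and $f^*(c):=-\inf F_c$. Dropping the worker index means averaging, as in $h=\frac1n\sum_ih_i$. The letter $C$ denotes absolute constants.

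## 2 Contributions

**Table 1.** Rounds needed to reach accuracy $\varepsilon$. The terms "poly" do not depend on $\varepsilon$.

| method | problems | rounds |
|---|---|---|
| DIANA [18] | strongly convex, worst case | $O((\omega+\kappa+\kappa\omega/n)\log\frac1\varepsilon)$ |
| ADIANA [16, 12] | strongly convex, worst case | $\tilde O((\omega+\sqrt\kappa+\omega\sqrt{\kappa/n})\log\frac1\varepsilon)$ |
| MARINA [11] | nonconvex, worst case | $O((1+\omega/\sqrt n)\varepsilon^{-2})$ |
| Theorem 4.3 | strongly convex, tilted | $(1+\eta)\log_3\frac1\varepsilon+\mathrm{poly}$ |
| Theorem 5.2 | nonconvex, Lipschitz Hessian, tilted | $(1+\eta)\log_3\frac1\varepsilon+\mathrm{poly}$ |
| any protocol, Theorem 3.3 | any $f_i$, $R=0$, independent tilts | at least $\log_3\frac{\sigma}{\sqrt n\,\varepsilon}-1$ |

⋄ **The exact rate in the strongly convex case.** Under the assumptions that DIANA uses in batch mode, we obtain a contraction factor arbitrarily close to $1/3$ per round, and this is optimal. The condition number, the dimension and the regularizer are paid for once. Each further digit costs only what it costs to transmit a digit of the gradients at the optimum. No regularity of second derivatives is assumed.

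⋄ **The same rate in the nonconvex case.** From an arbitrary starting point, after polynomially many rounds, we obtain the same linear convergence to a strict local minimizer. We assume no Polyak–Łojasiewicz inequality, no strict saddle property and no bound on data dissimilarity. To our knowledge this is new even for one machine without compression.

⋄ **Two uses of dithering.** Both methods perturb the tilt themselves. In the convex case this sends the queries to points where the solution is almost an affine function of the tilt. In the nonconvex case a random walk of the tilt drives gradient descent out of flat regions.

## 3 The Algorithm

**Assumption 3.1 (Smoothness).** Every $\nabla f_i$ is 1-Lipschitz on $\mathbb R^d$.

For a general Lipschitz constant $L$, divide the objective by $L$.

**Quantization.** We use a ternary quantizer whose scale is set by the server.

**Definition 3.2.** Let $\mathrm{Tern}(t)=0$ if $|t|\le1/2$ and $\mathrm{Tern}(t)=\mathrm{sign}(t)$ otherwise, applied coordinatewise. In a *round*, the server sends worker $i$ a point $x$, a shift $p_i$ and a scale $\Delta>0$. The worker returns
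$$\mathrm{Tern}\big((\nabla f_i(x)-b-p_i)/\Delta\big).$$

**Communication cost.** As in [18], only the workers' messages are compressed. The following bound uses a standard counting argument, as in [23, 2]. It holds for every choice of the functions, even if the protocol knows them in advance.

**Theorem 3.3 (Limit of the channel).** Let $R=0$ and let the tilts be independent. Consider any randomized protocol with $K$ rounds in which workers talk only to the server, each sending one arbitrarily computed element of $\{-1,0,1\}^d$ per round. The server's output $\hat x$ satisfies
$$\mathbf P\big(\|\nabla F_b(\hat x)\|\le\varepsilon\big)\le\big(3^K\sqrt n\,\varepsilon/\sigma\big)^d .$$

**Proximal step.** Let $P=\mathrm{prox}_R$. We handle $R$ through Robinson's normal map [20]:
$$G_i(y):=\nabla f_i(Py)+y-Py,\qquad g_i(y):=G_i(y)-b .$$
The server knows $y-Py$. One round at the point $Py$ therefore gives it $\mathrm{Tern}((g_i(y)-p_i)/\Delta)$ for shifts $p_i$ of its choice.

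In the strongly convex case $G$ is invertible, and $x^*=PG^{-1}(b)$ solves (1); see Appendix A. For an *offset* $v\in\mathbb R^d$, put
$$\varphi_0(v):=G^{-1}(b+v),\qquad \varphi_i(v):=g_i(\varphi_0(v))\quad(1\le i\le n).$$
These maps encode the solution and the workers' optimal gradients when the tilt is $b+v$.

A *state* $(y,h_1,\dots,h_n)$ is *certified at scale $\Delta$* if
$$\|h_i-g_i(y)\|_\infty\le\Delta/2\ \text{ for all }i,\qquad \|h\|\le9d^{3/2}\Delta .$$
One round tests this, because the first condition says that all replies to the shifts $h_i$ at scale $\Delta$ are zero. From a certified state, a slow but safe proximal gradient routine, `Solve`, estimates the $\varphi_j(v)$ or produces a state certified at a finer scale (Appendix C).

**Tracking DIANA.** The method learns the optimal gradients together with their derivatives with respect to the tilt. Given $\eta\in(0,1/2]$ and the condition number $\kappa$, set
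$$\rho=\frac{1+\eta}3,\quad \Delta_k=\rho^k,\quad r_k=3d\Delta_k,\quad \beta=\frac{\eta}{400d^2},\quad \ell=\log\frac{4d\kappa}\eta,\quad T=\Big\lceil\frac{d\kappa\ell^2}\eta\Big\rceil .$$
A *dither* is a fresh standard Gaussian vector $\xi$ conditioned on $\|\xi\|^2\le2d$.

> **Algorithm 1 (Tracking DIANA).**
>
> Starting from a point $y_{\rm in}$, obtain a state $S$ certified at scale $1$ (Lemma C.3). For epochs $q=0,1,\dots$, put $m=qT$ and do the following.
>
> 1. *Calibrate.* Draw a dither $\xi$. Run `Solve` from $S$ to get estimates $\hat\varphi_j(v)$, $0\le j\le n$, with error at most $\beta\Delta_m/\kappa$. Do this at the offsets $0$, $r_m\xi$ and $r_m\xi+\Delta_me_l$, $1\le l\le d$. Define matrices $A_j$ by
> $$A_je_l=\big(\hat\varphi_j(r_m\xi+\Delta_me_l)-\hat\varphi_j(r_m\xi)\big)/\Delta_m .$$
> Set $y^m=\hat\varphi_0(0)$ and $h_i^m=\hat\varphi_i(0)$.
>
> 2. *Track.* For $k=m,\dots,m+T-1$, draw a dither $\xi^k$ and use one round to compute
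> $$u^k=r_{k+1}\xi^k-h^k,\qquad y^{k+1}=y^k+A_0u^k,\qquad p_i^k=h_i^k+A_iu^k,$$
> $$h_i^{k+1}=p_i^k+\Delta_{k+1}\mathrm{Tern}\big((g_i(y^{k+1})-p_i^k)/\Delta_{k+1}\big).$$
>
> 3. *Check.* If the last state is certified at scale $\Delta_{m+T}$, it becomes $S$. Otherwise the epoch *fails*, and `Solve` produces such a state from the old $S$.
>
> 4. With $S=(y,h_1,\dots,h_n)$, output $x=Py$ and $\hat h_i=h_i-(y-Py)$.

**Relation to earlier methods.** The update of $h_i$ is DIANA's compression of differences, with a linear prediction added to the shift. Geometrically shrinking quantizers appear in [23, 4, 17], and learned curvature appears in [21, 1]. The dither is what lets us prove that the prediction works without continuous second derivatives.

## 4 Theory: Strongly Convex Case

**Assumption 4.1 (Strong convexity).** The average $f$ is $\mu$-strongly convex on an open convex set containing $\mathrm{dom}\,R$. We put $\kappa=1/\mu$.

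The individual $f_i$ may be nonconvex.

A Lipschitz map can be far from affine at any given scale. The next lemma says that near a random point this happens at few scales in total. It is a variant of Dorronsoro's theorem [7], using Gaussian averages as in Hytönen and Naor [13].

**Lemma 4.2.** Let $\Phi:\mathbb R^d\to\mathbb R^{d'}$ be $\Lambda$-Lipschitz. Let $s_k=s_0\rho^k$ with $\rho\le1/2$, and let $T\ge1$. There are an auxiliary random vector $a$ and matrices $J^q=J^q(a,b)$ with the following property. For $\zeta\sim N(0,I)$ independent of $(a,b)$ and every $t>0$,
$$\sum_{q\ge0}\sum_{k=qT}^{(q+1)T}\mathbf P\Big(\|\Phi(b+s_k\zeta)-\Phi(b)-s_kJ^q\zeta\|>ts_k\Big)\le\frac{72\,Td\Lambda^2}{t^2}+6+2\log_2^+\frac{ds_0}\sigma .$$

Write $h_i^*=\nabla f_i(x^*)-b$ and $B=\max_i\|G_i(y_{\rm in})\|$.

**Theorem 4.3.** Let Assumptions 3.1 and 4.1 hold. There is a random variable $K_0\ge0$ with
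$$\mathbf EK_0\le C\ell^5\Big(\frac{nd^{10}\kappa^5}{\eta^4}+\frac{d^2\kappa^2}\eta\log\frac{2+B}\sigma\Big)$$
such that the following holds for all $\varepsilon\in(0,1)$ simultaneously. Once Algorithm 1 has used
$$(1+C\eta)\log_3(1/\varepsilon)+K_0$$
rounds, its latest output satisfies $\|x-x^*\|\le\varepsilon$ and $\|\hat h_i-h_i^*\|\le\varepsilon$ for all $i$.

**Proof sketch.** Suppose that the $\varphi_j$ are nearly affine at the offsets an epoch visits. Then $p_i^k$ predicts the new gradient almost as accurately as $h_i^k$ described the old one, and one ternary message divides the error by almost three. Each visited offset has a density at most six times that of a fixed Gaussian. Lemma 4.2 therefore bounds the expected number of failed epochs over the entire infinite run.

**Corollary 4.4 (Optimal contraction factor).** Fix any functions as above, with $R=0$ and independent tilts. Let $x^K$ be a protocol's output after $K$ rounds. Almost surely, every protocol of Theorem 3.3 has
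$$\liminf_K\|x^K-x^*\|^{1/K}\ge1/3,$$
while Algorithm 1 has $\limsup_K\|x^K-x^*\|^{1/K}\le3^{-1/(1+C\eta)}$.

## 5 Theory: Nonconvex Case

In this section $R=0$ and $B=\max_i\|\nabla f_i(0)\|$.

**Assumption 5.1.** The Hessian of $f$ is $M$-Lipschitz, with $M\ge1$. Moreover,
$$f(0)+\mathbf E_{c\sim N(0,2\sigma^2I)}f^*(c)\le\Gamma<\infty .$$

The second condition bounds the initial gap of the tilted objective on average. Some such condition is needed, since a tilted function may have no stationary point. For a nonnegative loss with weight decay $\frac\nu2\|x\|^2$, one can take $\Gamma=f(0)+d\sigma^2/\nu$.

A tilt does not make all local minimizers well conditioned. For illustration, give $d-1$ coordinates $z_j$ two wells each, and let a function $s$ equal $\pm1$ near the wells. Let a last coordinate $u$ enter near zero as $u^3/3+u\sum_j2^{-j}s(z_j)$. For every small tilt, some choice of wells cancels its $u$-component up to $2^{2-d}$. This creates a local minimizer with curvature at most $2^{2-d/2}$. The algorithm has to avoid such points.

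It does so by approaching $b$ along a random walk of random length. Given $\delta\in(0,1)$, set
$$V=\frac{\sigma^2\delta^2}{128d},\qquad \lambda=\min\Big\{1,\frac{\delta V}{56\Gamma}\Big\},\qquad N=\Big\lceil\frac{10^4M^2dV}{\delta\lambda^4}\Big\rceil,\qquad \theta=\sqrt{V/N}.$$

> **Algorithm 2 (Shake, then track).**
>
> 1. Draw $\tau$ uniformly from $\{1,\dots,N\}$ and independent $\zeta_1,\dots,\zeta_{N+1}\sim N(0,I)$. For $0\le t\le\tau+1$, put $c_t=b-4\theta\sum_{s=t+1}^{\tau+1}\zeta_s$. The server knows $c_t-b$.
>
> 2. Set $x_0=0$. For $t=1,\dots,\tau$, start at $x=x_{t-1}$ and repeat the following.
>    - Obtain $h$ with $\|h-\nabla F_{c_t}(x)\|\le\theta/4$, as in Appendix F.1.
>    - If $\|h\|\le\theta$, stop and set $x_t=x$. Otherwise replace $x$ by $x-h$.
>
> 3. Run Algorithm 1 with $y_{\rm in}=x_\tau$ and $\kappa=2/\lambda$. As the regularizer, use the indicator of the closed ball of radius $\lambda/(4M)$ around $x_\tau$.

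**Theorem 5.2.** Let Assumptions 3.1 and 5.1 hold. There is a number
$$K_1=\mathrm{poly}(n,d,M,\Gamma,1/\sigma,1/\delta,1/\eta)\cdot\log(2+B)$$
such that, with probability at least $1-\delta$, the function $F_b$ has a local minimizer $x^*$ with the following properties.

1. $\nabla F_b(x^*)=0$ and $\nabla^2f(x^*)\succeq\frac\lambda2I$.
2. For every $\varepsilon\in(0,1)$, once Algorithm 2 has used $(1+C\eta)\log_3(1/\varepsilon)+K_1$ rounds, its latest output satisfies $\|x-x^*\|\le\varepsilon$ and $\|\hat h_i-h_i^*\|\le\varepsilon$ for all $i$.

**Proof sketch.** The walk is much shorter than $\sigma$, so its starting point is almost independent of its steps. We may therefore analyze a forward random walk. Its steps do not change the objective on average, so gradient descent can release at most $\Gamma$ in total. At a point with curvature below $\lambda$, the next step releases about $\theta^2/\lambda$. Such points thus occupy a fraction $O(\lambda\Gamma/V)$ of the time. This fraction does not depend on $\theta$, so $\theta$ can be made small enough for local strong convexity to take over.

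**Corollary 5.3 (Smoothed complexity of local minimization).** Let $n=1$, and let Assumptions 3.1 and 5.1 hold. With probability at least $1-\delta$, a point within distance $\varepsilon$ of a strict local minimizer of $F_b$ is found using
$$\mathrm{poly}(d,M,\Gamma,1/\sigma,1/\delta)\log(2+B)+O(\log(1/\varepsilon))$$
gradient evaluations.

This follows by taking $\eta=1/2$, since a round uses at most one gradient.

## 6 Implementation

Workers keep no state. In each round they compute one gradient and do $O(d)$ further operations. The server stores $n+1$ matrices of size $d\times d$, and a tracking round costs it $O(nd^2)$ operations and one proximal step.

Algorithm 1 is correct for every tilt, including $b=0$, because failed epochs are detected and repaired. Randomness affects only its running time.

We report no experiments. The one-time costs have not been optimized, and as they stand they are too large to predict gains at practical accuracies.

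## 7 Discussion

DIANA's complexity separates the cost of learning the gradients from the cost of optimizing. On randomly tilted problems only the first grows with the number of digits, and this remains true without convexity.

Our results do not cover stochastic gradients, a compressed downlink, or nonconvex problems with a nonsmooth regularizer. The main question left open is whether Theorem 5.2 holds, with a polynomial $K_1$, when only the gradient is Lipschitz.

## Appendix A. Basic Identities and Inequalities

**Ternary rounding.** If $\|g-p\|_\infty\le3\Delta/2$, then
$$\|g-p-\Delta\,\mathrm{Tern}((g-p)/\Delta)\|_\infty\le\Delta/2. \tag{2}$$

**The normal map.** Both $P$ and $\mathrm{id}-P$ are nonexpansive, so $G_i$, $g_i$ and their averages are 2-Lipschitz.

On the open set of Assumption 4.1, mollifications of $\frac12\|x\|^2-f(x)$ locally have Hessians between $0$ and $(1-\mu)I$. Hence $\mathrm{id}-\nabla f$ is $(1-\mu)$-Lipschitz there, and $\Theta:=(\mathrm{id}-\nabla f)\circ P$ is a $(1-\mu)$-contraction of $\mathbb R^d$. Since $G=\mathrm{id}-\Theta$, the map $G$ is a bijection with $\kappa$-Lipschitz inverse. Consequently,
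$$\tfrac12\|v-v'\|\le\|\varphi_0(v)-\varphi_0(v')\|\le\kappa\|v-v'\|,\qquad \frac1n\sum_{i=1}^n\varphi_i(v)=v, \tag{3}$$
and $\varphi_i$ is $2\kappa$-Lipschitz for $i\ge1$.

If $G(y)=b$, then $b-\nabla f(Py)=y-Py\in\partial R(Py)$. Thus $x^*=P\varphi_0(0)$.

**Shifted dithers.** Let $\xi$ be a dither, let $\|z\|\le r/\sqrt d$, and put $s^2=r^2(1+1/d)$. For every measurable set $E$,
$$\mathbf P(z+r\xi\in E)\le6\,N(0,s^2I)(E). \tag{4}$$
Indeed, the density ratio of $N(z,r^2I)$ to $N(0,s^2I)$ has maximum
$$(s/r)^d\exp\Big(\frac{\|z\|^2}{2(s^2-r^2)}\Big)\le e .$$
By Markov's inequality, conditioning on $\|\xi\|^2\le2d$ multiplies the density by at most 2.

**Shifted Gaussians.** By Pinsker's inequality,
$$\mathrm{TV}\big(N(z,\sigma^2I),N(0,\sigma^2I)\big)\le\|z\|/(2\sigma). \tag{5}$$

## Appendix B. Proof of Theorem 3.3

Fix the protocol's randomness and $b_2,\dots,b_n$. The output is then determined by the messages of worker 1, so it takes at most $3^{dK}$ values. If $\|\nabla F_b(\hat x)\|\le\varepsilon$, then $b_1$ lies within distance $n\varepsilon$ of $n\nabla f(\hat x)-\sum_{i\ge2}b_i$. Each such ball lies in a cube of side $2n\varepsilon$, so its probability is at most
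$$\big(2n\varepsilon/\sqrt{2\pi n\sigma^2}\big)^d\le(\sqrt n\,\varepsilon/\sigma)^d .$$
A union bound finishes the proof. ∎

## Appendix C. Quantization Lemmas

**Lemma C.1 (Measuring).** Fix a query point.

1. If the server knows all workers' vectors up to sup-norm error $\alpha$, it can reduce the error to $\alpha'<\alpha$ in $\lceil\log_3(\alpha/\alpha')\rceil$ rounds.
2. If these vectors have unknown maximal sup-norm $H$, then in $O(\log(2+H))$ rounds it finds $\Delta\ge1$ with $2H\le\Delta\le\max\{1,6H\}$.

*Proof.* By (2), a round at scale $2\alpha/3$ divides the error bound by three. For the second claim, use zero shifts at scales $1,3,9,\dots$ until all replies vanish. ∎

**Lemma C.2 (`Solve`).** Suppose we have a state certified at scale $\Delta$, an offset with $\|v\|\le8d^{3/2}\Delta$, and $\gamma\in(0,1/2]$. Then all $\varphi_j(v)$ can be estimated with Euclidean error at most $\gamma\Delta$ in $O(\kappa\log(2d\kappa)\log(d\kappa/\gamma))$ rounds.

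*Proof.* We maintain a number $D$ such that
$$\|y-\varphi_0(v)\|\le D,\qquad \|h_i-g_i(y)\|_\infty\le D/(2\kappa\sqrt d).$$
A certified state has $\|g(y)\|\le10d^{3/2}\Delta$, and $y=\varphi_0(g(y))$. By (3), the value $D=18\kappa d^{3/2}\Delta$ works initially.

Put $y'=y-h+v$. The map $y\mapsto y-g(y)+v=\Theta(y)+b+v$ is a $(1-1/\kappa)$-contraction with fixed point $\varphi_0(v)$. Therefore
$$\|y'-\varphi_0(v)\|\le(1-1/\kappa)D+D/(2\kappa)=:D'.$$
Since $\|y'-y\|\le2D$, we have $\|h_i-g_i(y')\|_\infty\le5D$. Lemma C.1 restores the second invariant in $O(\log(2d\kappa))$ rounds.

After $O(\kappa\log(d\kappa/\gamma))$ steps we have $3D\le\gamma\Delta$. Return $y$ and the $h_i$, which satisfy $\|h_i-\varphi_i(v)\|\le D/2+2D\le\gamma\Delta$. ∎

**Lemma C.3 (Certifying).** A state certified at scale $\Delta$ can be turned into one certified at scale $\Delta'\le\Delta$ in $O(\kappa\ell(\ell+\log(\Delta/\Delta')))$ rounds. The initialization of Algorithm 1 takes $O(\kappa\ell(\ell+\log(2+B)))$ rounds in expectation.

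*Proof.* Run `Solve` with $v=0$ and error $\Delta'/6$. Then $\|h_i-g_i(y)\|\le\Delta'/6+2\Delta'/6=\Delta'/2$. Also $\|h\|\le\Delta'/6$ by (3).

For the initialization, part 2 of Lemma C.1 certifies $(y_{\rm in},0,\dots,0)$ at a scale between $1$ and $1+6(B+\|b\|)$. Apply the first claim and Jensen's inequality. ∎

## Appendix D. Proof of Lemma 4.2

**Reduction to a torus.** A coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$. Hence $b$ can be generated as follows. Draw independent $a_1,\dots,a_d$, each distributed as the norm of $N(0,\sigma^2I_3)$, and then draw $b$ uniformly from the box $Q=\prod_j[-a_j,a_j]$.

Since $\mathbf E(1/a_j)=\sqrt{2/\pi}/\sigma$,
$$\mathbf P(b+s\zeta\notin Q)\le\sum_j\mathbf E\frac{s|\zeta_j|}{2a_j}\le\frac{ds}\sigma. \tag{6}$$

Fix $a$. Extend $\Phi|_Q$ by reflection in the faces of $Q$ to a $\Lambda$-Lipschitz map $\Psi$ with period $4a_j$ in coordinate $j$. Its Jacobian satisfies $\|\nabla\Psi\|_F^2\le d\Lambda^2$ almost everywhere. Define
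$$J^q(a,b)=\mathbf E_\zeta\nabla\Psi(b+s_{qT}\zeta),\qquad \mathcal E_{q,k}(b)=s_k^{-2}\,\mathbf E_\zeta\|\Psi(b+s_k\zeta)-\Psi(b)-s_kJ^q\zeta\|^2 .$$
The function $\mathcal E_{q,k}$ is invariant under the reflections. Its average over $Q$ therefore equals its average over the torus.

**Fourier estimate.** For a frequency $\varpi\ne0$, put $z_k=s_k\|\varpi\|$. By Parseval's identity, the average of $\mathcal E_{q,k}$ equals
$$\sum_{\varpi\neq0}\|\hat\Psi(\varpi)\|^2\|\varpi\|^2\,m(z_k,z_{qT}),$$
where, for a standard normal variable $X$,
$$m(z,z')=z^{-2}\,\mathbf E\big|e^{izX}-1-izXe^{-z'^2/2}\big|^2 .$$
For $z\le z'$, the triangle inequality in $L^2$ gives
$$\sqrt m\le2,\qquad \sqrt m\le\tfrac{\sqrt3}2z+\tfrac12z'^2,\qquad \sqrt m\le\frac2z+e^{-z^2/2}\le\frac3z .$$
Hence, for $qT\le k\le(q+1)T$,
$$m(z_k,z_{qT})\le9\min\{1,\ z_{qT}^2,\ z_{(q+1)T}^{-2}\}.$$

We sum this minimum over $q$, using that $z_{qT}$ at least halves when $q$ increases by one. The terms with $z_{qT}\le1$ contribute at most $4/3$, and so do the terms with $z_{(q+1)T}\ge1$. At most one term remains, so the sum is below 4. Therefore
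$$\sum_{q,k}\mathbf E[\mathcal E_{q,k}(b)\mid a]\le36(T+1)\sum_\varpi\|\hat\Psi(\varpi)\|^2\|\varpi\|^2\le72\,Td\Lambda^2 .$$

**Conclusion.** Markov's inequality gives the first term of the lemma, with $\Psi$ in place of $\Phi$. The two maps agree on $Q$, and each $k$ occurs for at most two values of $q$. By (6), replacing $\Psi$ by $\Phi$ adds at most
$$2\sum_k\min\{1,ds_k/\sigma\}\le6+2\log_2^+(ds_0/\sigma). \qquad ∎$$

## Appendix E. Proof of Theorem 4.3 and Corollary 4.4

Apply Lemma 4.2 to
$$\Phi=(G^{-1},\,G_1\circ G^{-1},\dots,G_n\circ G^{-1}),$$
for which $\Lambda^2\le5n\kappa^2$. Take $s_k=r_k\sqrt{1+1/d}\le5d\Delta_k$. The dithers are independent of $(a,b)$.

Fix $(a,b)$ and an epoch $q$. Put $m=qT$, and let $J_0,\dots,J_n$ be the blocks of $J^q$. Call an offset $w$ *good at level $k$* if
$$\|\varphi_j(w)-\varphi_j(0)-J_jw\|\le\beta\Delta_k\qquad(0\le j\le n).$$
Let $\pi_{q,k}$ be the $N(0,s_k^2I)$-measure of the offsets that are not good at level $k$. Lemma 4.2 with $t=\beta/(5d)$ gives
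$$\mathbf E\sum_{q,k}\pi_{q,k}\le C\big(Tnd^7\kappa^2\eta^{-2}+\log(2/\sigma)\big). \tag{7}$$

Call a random offset *admissible at level $k$* if it has the form $z+r_k\xi$, where $\xi$ is a dither independent of $z$ and $\|z\|\le r_k/\sqrt d=3\sqrt d\,\Delta_k$. Such an offset has norm at most $8d^{3/2}\Delta_k$. By (4), it is good except with probability $6\pi_{q,k}$.

**Step 1: calibration.** The $d+1$ offsets $r_m\xi$ and $r_m\xi+\Delta_me_l$ are admissible at level $m$. Suppose that they are all good and that $\pi_{q,m}<1/12$. Each column of $A_j-J_j$ then has norm at most $4\beta$. Each column of $A_j$ has norm at most $2\kappa+2\beta\le3\kappa$. Thus
$$\|A_j-J_j\|\le4\beta\sqrt d,\qquad \|A_j\|\le3\kappa\sqrt d. \tag{8}$$

We claim that $A_0$ is invertible. Fix a unit vector $z$. Since $12\pi_{q,m}<1$, inequality (4) shows that there is an offset $w$ for which both $w$ and $w+\Delta_mz$ are good at level $m$. By (3), $\|J_0z\|\ge1/2-2\beta$. Together with (8) this gives $\|A_0z\|\ge1/4$. Hence $\|A_0^{-1}\|\le4$.

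Inequality (8) also shows that every good admissible offset $w$ at level $k$ satisfies
$$\|\varphi_j(w)-\varphi_j(0)-A_jw\|\le(1+32d^2)\beta\Delta_k\le0.1\eta\Delta_k. \tag{9}$$

**Step 2: tracking.** Define $w^k=A_0^{-1}(y^k-\varphi_0(0))$, so that $w^{k+1}=w^k+u^k$. We show that, as long as $w^{m+1},\dots,w^k$ are good at their levels,
$$\|h_i^k-\varphi_i(0)-A_iw^k\|_\infty\le(0.5+0.3\eta)\Delta_k,\qquad \|h^k-w^k\|\le\sqrt d\,\Delta_k. \tag{10}$$

For $k=m$ we have $\|w^m\|\le4\beta\Delta_m/\kappa$. By (3) and (8), the two left-hand sides are at most $13\sqrt d\,\beta\Delta_m$ and $5\beta\Delta_m$, so (10) holds.

Assume (10) at $k$. Then $w^{k+1}=(w^k-h^k)+r_{k+1}\xi^k$ is admissible at level $k+1$, because $\Delta_k\le3\Delta_{k+1}$. Suppose that it is good. Inequality (9) with $j=0$ gives
$$\|y^{k+1}-\varphi_0(w^{k+1})\|\le0.1\eta\Delta_{k+1}.$$
The maps $g_i$ and $g$ are 2-Lipschitz, and $g\circ\varphi_0=\mathrm{id}$. Using (9) once more, we get
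$$\|g_i(y^{k+1})-\varphi_i(0)-A_iw^{k+1}\|\le0.3\eta\Delta_{k+1},\qquad \|g(y^{k+1})-w^{k+1}\|\le0.2\eta\Delta_{k+1}. \tag{11}$$

Since $p_i^k=h_i^k+A_i(w^{k+1}-w^k)$, inequalities (10) and (11) yield
$$\|g_i(y^{k+1})-p_i^k\|_\infty\le0.3\eta\Delta_{k+1}+(0.5+0.3\eta)\Delta_k\le\frac{1+\eta}2\Delta_k=\frac32\Delta_{k+1}.$$
By (2), it follows that $\|h_i^{k+1}-g_i(y^{k+1})\|_\infty\le\Delta_{k+1}/2$. Combining this with (11) proves (10) at $k+1$.

Moreover, $\|h^{k+1}\|\le\|w^{k+1}\|+\sqrt d\,\Delta_{k+1}\le9d^{3/2}\Delta_{k+1}$. The new state is therefore certified at scale $\Delta_{k+1}$.

**Step 3: failures.** If $\pi_{q,m}<1/12$, the epoch can fail only when some calibration or tracking offset is not good. Each offset is admissible provided that the earlier ones were good. A union bound over the first offset that is not good gives
$$\mathbf P(\text{epoch }q\text{ fails}\mid a,b)\le6(d+1)\pi_{q,m}+6\sum_{k=m+1}^{m+T}\pi_{q,k}\le12d\sum_{k=m}^{m+T}\pi_{q,k}.$$
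The last bound holds trivially when $\pi_{q,m}\ge1/12$. By (7), the total number $Z$ of failed epochs satisfies
$$\mathbf EZ\le C\big(Tnd^8\kappa^2\eta^{-2}+d\log(2/\sigma)\big).$$

**Step 4: counting rounds.** By Lemma C.2, calibration takes $O(d\kappa\ell^2)=O(\eta T)$ rounds. An epoch therefore takes at most $(1+C\eta)T$ rounds. If it fails, Lemma C.3 adds $O(\kappa\ell T)$ rounds.

A state certified at scale $\Delta$ has $\|g(y)\|\le10d^{3/2}\Delta$. By (3), its output satisfies
$$\|x-x^*\|\le10\kappa d^{3/2}\Delta,\qquad \|\hat h_i-h_i^*\|\le\tfrac12\sqrt d\,\Delta+\|x-x^*\|\le11\kappa d^{3/2}\Delta .$$
Since $1/\log(1/\rho)\le(1+2\eta)/\log3$, both errors are at most $\varepsilon$ from the end of epoch number $q_\varepsilon-1$ onward, where
$$q_\varepsilon T\le T+(1+2\eta)\log_3(11\kappa d^{3/2}/\varepsilon).$$
The theorem follows with $K_0$ equal to the cost of initialization plus $C(T+\kappa\ell TZ)$. Substituting the value of $T$ and the bound on $\mathbf EZ$ gives the stated expectation. ∎

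**Proof of Corollary 4.4.** The upper bound holds because $K_0$ is almost surely finite. For the lower bound, note that $\|\nabla F_b(x^K)\|\le\|x^K-x^*\|$. For $\rho'<1/3$, Theorem 3.3 with $\varepsilon=\rho'^K$ gives probabilities that are summable in $K$. Apply the Borel–Cantelli lemma. ∎

## Appendix F. Nonconvex Analysis

### F.1 Gradient descent with ternary messages

The server keeps vectors $h_i$ with
$$\|h_i-(\nabla f_i(x)-c_t)\|_\infty\le\theta/(4\sqrt d),$$
so their average $h$ has the required accuracy. It initializes them at $t=0$ by Lemma C.1, and refines them in the same way after each move of $x$. When $t$ increases, it subtracts $4\theta\zeta_t$ from each $h_i$, which needs no communication.

In every query the server adds $c_t-b$ to the shifts. The replies then depend on $b$ only through $c_t$. Hence $x_t$ is a function of $c_0,\zeta_1,\dots,\zeta_t$, and this function does not depend on $\tau$.

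A step is taken only when $\|h\|>\theta$. By smoothness it satisfies
$$F_{c_t}(x)-F_{c_t}(x-h)\ge\tfrac12\|h\|^2-\tfrac\theta4\|h\|\ge\tfrac14\|h\|^2\ge\tfrac\theta4\|h\|. \tag{12}$$
The convex function $f^*$ has finite Gaussian expectation, so it is finite everywhere. Every descent therefore stops, and at that moment
$$\|\nabla F_{c_t}(x_t)\|\le5\theta/4. \tag{13}$$

### F.2 Reversing the walk

The whole run, including $b=c_0+4\theta\sum_{s\le\tau+1}\zeta_s$, is determined by $c_0$, $\tau$, the $\zeta_s$ and the dithers. Given $\tau$ and the $\zeta_s$, the vector $c_0$ is Gaussian with covariance $\sigma^2I$ and mean $-4\theta\sum_{s\le\tau+1}\zeta_s$.

In the *forward experiment* we instead draw $c_0\sim N(0,\sigma^2I)$ independently of everything else. By (5), the total variation distance between the two experiments is at most
$$\frac{\sqrt{16\theta^2(N+1)d}}{2\sigma}\le\frac{\sqrt{32Vd}}{2\sigma}=\frac\delta4. \tag{14}$$

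From now on we work in the forward experiment. We continue the walk $c_t=c_{t-1}+4\theta\zeta_t$ and the descents up to $t=N+1$. This process is independent of $\tau$. Let $\mathcal F_t$ be generated by $c_0,\zeta_1,\dots,\zeta_t$, and put
$$W_t=F_{c_t}(x_{t-1})-F_{c_t}(x_t)\ge0 .$$

**Lemma F.1 (Total decrease).** $\mathbf E\sum_{t=1}^{N+1}W_t\le\Gamma$.

*Proof.* Let $U_t=F_{c_t}(x_t)+\mathbf E[f^*(c_{N+1})\mid\mathcal F_t]$. By Jensen's inequality, $U_t\ge F_{c_t}(x_t)+f^*(c_t)\ge0$. Also
$$U_t+W_t=F_{c_{t-1}}(x_{t-1})-4\theta\langle\zeta_t,x_{t-1}\rangle+\mathbf E[f^*(c_{N+1})\mid\mathcal F_t].$$
Since $\zeta_t$ is centered and independent of $\mathcal F_{t-1}$, we get $\mathbf E[U_t+W_t\mid\mathcal F_{t-1}]=U_{t-1}$. Summing over $t$,
$$\mathbf E\sum_tW_t\le\mathbf EU_0=f(0)+\mathbf Ef^*(c_{N+1}).$$
The vector $c_{N+1}$ is a centered Gaussian with variance at most $\sigma^2+32V\le2\sigma^2$ per coordinate. By Jensen's inequality again, the right-hand side is at most $\Gamma$. ∎

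The next lemma resembles the analysis of perturbed gradient descent near saddle points [14]. Because we perturb the tilt rather than the iterate, it also covers small positive curvature.

**Lemma F.2 (Flat points cause a large decrease).** Let $1\le t\le N$. If $\nabla^2f(x_t)$ has an eigenvalue $\alpha<\lambda$, then $\mathbf E[W_{t+1}\mid\mathcal F_t]\ge\theta^2/(14\lambda)$.

*Proof.* The choice of $N$ ensures that
$$\theta\le\frac{\lambda^2}{100M}\sqrt{\frac\delta d}. \tag{15}$$
Let $z$ be a unit eigenvector for $\alpha$. With conditional probability at least $0.3$ we have $|\langle z,\zeta_{t+1}\rangle|\ge1$. On this event, (13) lets us choose the sign of $z$ so that
$$\langle z,\nabla F_{c_{t+1}}(x_t)\rangle\ge11\theta/4 .$$

Consider an iterate $x$ of the next descent with $\|x-x_t\|\le\theta/\lambda$ and $\langle z,x-x_t\rangle\le0$. Whatever the sign of $\alpha$, we have $\alpha\langle z,x-x_t\rangle\ge-\theta$. By (15), the Taylor remainder of the gradient is at most $\frac M2(\theta/\lambda)^2\le\theta/4$. The estimate $h$ at $x$ therefore satisfies
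$$\langle z,h\rangle\ge\tfrac{11}4\theta-\theta-\tfrac14\theta-\tfrac14\theta>\theta .$$
So the descent does not stop at $x$, and the next iterate again satisfies $\langle z,x-x_t\rangle\le0$.

By induction, the descent cannot stop before it leaves the ball of radius $\theta/\lambda$ around $x_t$. Its path has length at least $\theta/\lambda$, and (12) gives $W_{t+1}\ge\theta^2/(4\lambda)$. Finally, $0.3/4\ge1/14$. ∎

### F.3 Proof of Theorem 5.2

**Curvature.** Let $E$ be the event $\nabla^2f(x_\tau)\succeq\lambda I$. Since $\tau$ is uniform and independent of the process, Lemmas F.1 and F.2 give
$$\mathbf P(E^c)\le\frac{14\lambda}{N\theta^2}\,\mathbf E\sum_{t=1}^NW_{t+1}\le\frac{14\lambda\Gamma}V\le\frac\delta4 .$$
On $E$, the function $f$ is $(\lambda/2)$-strongly convex on the open ball of radius $\lambda/(2M)$ around $x_\tau$. Let $x^*$ minimize $F_b$ on the closed ball of radius $\lambda/(4M)$.

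**The minimizer is interior.** Except with probability $\delta/4$, we have $\|\zeta_{\tau+1}\|\le2\sqrt{d/\delta}$. Since $b=c_\tau+4\theta\zeta_{\tau+1}$, inequalities (13) and (15) then give
$$\|\nabla F_b(x_\tau)\|\le10\theta\sqrt{d/\delta}\le\lambda^2/(10M).$$
Strong convexity and the optimality of $x^*$ imply
$$\tfrac\lambda2\|x^*-x_\tau\|^2\le\langle\nabla F_b(x^*)-\nabla F_b(x_\tau),x^*-x_\tau\rangle\le\|\nabla F_b(x_\tau)\|\,\|x^*-x_\tau\| .$$
Thus $\|x^*-x_\tau\|\le\lambda/(5M)$. The point $x^*$ is interior, which proves part 1.

**Rounds before tracking.** By Lemma C.1, the refinement after a step $h$ takes at most
$$1+\log_3(1+4\sqrt d\,\|h\|/\theta)\le C\log(2d)\,\|h\|^2/\theta^2$$
rounds. By (12) and Lemma F.1, all descents together take at most $C\Gamma\log(2d)/\theta^2$ rounds in expectation. The initial measurement adds $O(\log(d(2+B)/\theta))$ in expectation.

**Tracking.** Condition on $\tau$ and $c_0,\zeta_1,\dots,\zeta_\tau$, and suppose that $E$ holds. Step 3 of Algorithm 2 faces problem (1) with the fixed functions $f_i-\langle c_\tau,\cdot\rangle$, a fixed ball constraint, and the fresh tilt $4\theta\zeta_{\tau+1}\sim N(0,16\theta^2I)$. Assumptions 3.1 and 4.1 hold with $\kappa=2/\lambda$, and $4\theta\le1$. So Theorem 4.3 applies.

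The initial bound in that theorem is at most $B+\|x_\tau\|+\|c_\tau\|$. By (12) and Lemma F.1, its expectation is at most $B+4\Gamma/\theta+\sigma\sqrt{2d}$. It enters the bound on $K_0$ through a logarithm, to which we apply Jensen's inequality.

**Conclusion.** Both $1/\lambda$ and $1/\theta$ are polynomially bounded in $d,M,\Gamma,1/\sigma,1/\delta$. Hence the number of rounds before tracking, plus $K_0\mathbf 1_E$, has expectation at most
$$\bar K=\mathrm{poly}(n,d,M,\Gamma,1/\sigma,1/\delta,1/\eta)\log(2+B).$$
Put $K_1=4\bar K/\delta$. By Markov's inequality this overhead exceeds $K_1$ with probability at most $\delta/4$.

In the forward experiment both parts of the theorem therefore hold except with probability $3\delta/4$. By (14), they hold in the actual run except with probability $\delta$. ∎
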